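# A SHORT CONVERGENCE PROOF FOR THE ADDITIVE ALGORITHM OF BALAS

Claude

*Autonomous unpublished manuscript*

*A short proof is given that Balas' additive algorithm, applied to a zero-one linear program in its normal form (nonnegative costs), stops after finitely many iterations with an optimal solution or with the correct conclusion that the problem is infeasible. The proof fixes one feasible solution and watches the latest generated solution contained in it. One chain of inequalities and one induction then establish correctness for the original rules of the algorithm. They also give Balas' theorem on abandoned solutions, with the ceiling taken at the time of abandonment.*

THE ADDITIVE algorithm of BALAS [1] solves linear programs in zero-one variables by implicit enumeration. Its main theorem states that the algorithm is finite and correct. The original proof sorts the cancelled variables into three classes, establishes two lemmas about them by a descent argument nested in an induction, and then goes through the steps at which a solution can be abandoned.

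A clearer treatment soon followed. GLOVER [2] separated the underlying tree search from the tests imposed on it, and GEOFFRION [3] reformulated Balas' method on this basis, as a backtracking scheme that is shown to be nonredundant and exhaustive. These are the works closest to the present one. Another description of the algorithm is due to HROUDA [4]. Today one would usually appeal to the branch-and-bound principle [5, 6], by which every solution better than the best one found remains in some active subproblem.

To obtain Balas' theorems by these routes, one must first match his rules with the general scheme. His backtracking and his inheritance of cancelled variables are defined by set inclusion among all the solutions generated, and not by ancestry in a tree. Moreover, his theorem on abandoned solutions concerns all extensions of such a solution, including those outside its subproblem.

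The proof below needs no such matching. It keeps no family of subproblems, and it does not use nonredundancy. The tests, and the estimate behind them, are Balas'. Following a fixed solution through a search is a familiar device in completeness proofs for backtracking. What is offered here is the particular invariant, (A) and (B) below, which lets this device work directly on the original algorithm. No result is assumed from the literature.

## BASIC IDEA OF THE PROOF

Regard a solution as the set of its variables equal to 1. Let $T$ be feasible and cheaper than every feasible solution found so far, and consider the latest generated solution contained in $T$.

The algorithm cannot reject this solution, because the rest of $T$ is still available there and witnesses that all the tests are passed. So it extends the solution. If it adds elements of $T$, we transfer our attention to the new solution. If it adds an element outside $T$, nothing that concerns $T$ happens until it returns. Hence the algorithm cannot stop while such a $T$ exists.

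## DEFINITIONS AND NOTATION

The problem is to minimize $cx$ subject to $Ax\le b$ and $x_j\in\{0,1\}$ for $j\in N=\{1,\dots,n\}$. The data are real, and $c\ge0$. Every zero-one linear program takes this form after splitting equations, changing signs and complementing variables.

We identify a *solution* $x$ with the set $J=\{j\mid x_j=1\}$ and write

$$z(J)=\sum_{j\in J}c_j,\qquad y_i(J)=b_i-\sum_{j\in J}a_{ij},\qquad a^-_{ij}=\min(a_{ij},0).$$

Row $i$ is *violated* by $J$ if $y_i(J)<0$, and $J$ is *feasible* if it violates no row. The sign $\subset$ means strict inclusion.

The algorithm generates solutions $u^0,u^1,\dots$, with sets $J_0=\emptyset,J_1,\dots$. Put $z_p=z(J_p)$ and $y_i^p=y_i(J_p)$. *Iteration $s$* is the one that begins when $u^s$ has been generated. Its *ceiling* $z^{*(s)}$ is the least cost of a feasible solution among $u^0,\dots,u^s$, or $\infty$ if there is none. The ceiling never rises.

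Each $u^p$ carries a set $C_p$ of indices *cancelled at* $u^p$, which is empty at first and grows during the run. At the moment when $u^p$ is generated, two further sets are fixed once and for all:

$$C^p=\bigcup\,\{C_q\mid q<p,\ J_q\subset J_p\},\tag{1}$$

$$N_p=\{j\notin C^p\mid z_p+c_j<z^{*(p)},\ a_{ij}<0\text{ for some row }i\text{ violated by }J_p\}.\tag{2}$$

At any moment of iteration $s\ge p$, the set of *candidates* at $u^p$ is

$$R_p=\{j\in N_p-C_p\mid z_p+c_j<z^{*(s)}\}.\tag{3}$$

## THE ALGORITHM

Iteration $s$ consists of two steps.

*Step 1.* If $u^s$ is feasible, then at each $u^p$ with $p<s$ cancel all $j\in N_p$ for which $z_p+c_j\ge z^{*(s)}$.

*Step 2.* List $u^s$, followed by the earlier $u^p$ with $J_p\subset J_s$ in decreasing order of $p$. Examine them in turn until one is not rejected. If all are rejected, stop. In that case report a generated feasible solution of cost $z^{*(s)}$, or report infeasibility if $z^{*(s)}=\infty$.

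To *examine* $u^p$, consider the relations

$$\sum_{j\in R_p}a^-_{ij}\le y_i^p\qquad(i\text{ violated by }J_p),\tag{4}$$

and take the first of the following cases that applies.

*2a.* If $R_p$ is empty or one of the relations fails, reject $u^p$.

*2b.* If all the relations are strict, let $F=\{j\}$ for some $j\in R_p$.

*2c.* Otherwise let $F$ consist of the $j\in R_p$ with $a_{ij}<0$ in some row for which (4) is an equality. If $z_p+z(F)\ge z^{*(s)}$, reject $u^p$.

If $u^p$ is rejected, its candidates are cancelled at $u^p$, except in case 2a with $p=s$. If it is not rejected, the *block* $F$ is cancelled at $u^p$, and the iteration ends by generating the *successor* $u^{s+1}$ of $u^p$, with $J_{s+1}=J_p\cup F$.

This is the algorithm of [1] with its two parallel halves written once. Step 1 is step 1a there. An examination is steps 2–4 when $p=s$, in which case $R_p=N_s$, and steps 5–7 when $p<s$, in which case $R_p$ is Balas' $N_p^s$. His step 8 forms the successor in case 2b. In that case he chooses $j$ to maximize $\sum_i\min(y_i^p-a_{ij},0)$; we allow any choice.

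A block is never empty, since an equality in (4) has a negative right side. Also, $J_p\subseteq C^p$ for every $p$. This is clear for $p=0$. If it holds for $u^p$, then a block at $u^p$ avoids $J_p$, so by (1) the successor satisfies

$$J_p\subset J_{s+1}\subseteq C^p\cup C_p\subseteq C^{s+1},\tag{5}$$

where $C_p$ is taken at the moment when $u^{s+1}$ is generated.

## CONVERGENCE PROOFS

As in [1], a solution $u^l$ with $l\le s$ is *abandoned* in iteration $s$ if that iteration examines some $u^p$ with $p<l$, or stops.

**THEOREM 1.** *If $u^l$ is abandoned in iteration $s$, there is no feasible $T\supseteq J_l$ with $z(T)<z^{*(s)}$.*

In the statement in [1], the ceiling carries the index of the abandoned solution. It has to be read as the ceiling at the time of abandonment, as it is here. The literal reading is false, as the example in the last section shows.

All that we need to know about the tests is contained in the following lemma.

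**LEMMA.** *Suppose that $u^k$ comes up for examination in iteration $s$. Let $T\supseteq J_k$ be feasible, with $z(T)<z^{*(s)}$, and let $S=T-J_k$ be disjoint from $C^k\cup C_k$. Then $u^k$ is not rejected, and its block is either contained in $T$ or disjoint from $T$.*

*Proof.* Since $z_k\le z(T)<z^{*(s)}$, the set $J_k$ is infeasible. Let $i$ be any row that it violates. Each $j\in S$ lies outside $C^k\cup C_k$ and satisfies $z_k+c_j\le z(T)<z^{*(s)}\le z^{*(k)}$. By (2) and (3), therefore, each $j\in S$ with $a_{ij}<0$ belongs to $R_k$. Together with the feasibility of $T$, this gives

$$\sum_{j\in R_k}a^-_{ij}\ \le\sum_{j\in R_k\cap S}a^-_{ij}\ \le\ \sum_{j\in S}a_{ij}\ \le\ y_i^k\ <\ 0.\tag{6}$$

So case 2a does not occur. In case 2b the block is a single index, and there is nothing to prove. In case 2c, equality in (4) forces equality in the first inequality of (6), so every $j\in R_k$ with $a_{ij}<0$ in that row lies in $S$. Thus $F\subseteq S$, and $z_k+z(F)\le z(T)<z^{*(s)}$. ∎

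*Proof of Theorem 1.* Fix a feasible $T$. Call a generated solution $u^p$ *inner* if $J_p\subseteq T$; in particular, $u^0$ is inner. Consider the statements:

**(A)** No inner solution has been abandoned.

**(B)** Every index of $T$ that has been cancelled at an inner solution belongs to the latest inner solution.

Both hold at the start. We show that every iteration $s$ with $z(T)<z^{*(s)}$ preserves them. These iterations form an initial part of the run, so (A) then gives the theorem.

Let $u^k$ be the latest inner solution when iteration $s$ begins. As long as a solution has not been abandoned, each new solution is a successor of it or of a later one, and so contains it, by induction. Hence (A) gives

$$J_q\subseteq J_k\subseteq J_s\qquad\text{for every inner }u^q.\tag{7}$$

Step 1 preserves (B), because $z_q+c_j\le z(T)<z^{*(s)}$ whenever $u^q$ is inner and $j\in T-J_k$.

The solution $u^k$ is on the list of Step 2: either $k=s$, or $u^s$ is not inner and (7) gives $J_k\subset J_s$. The solutions ahead of it on the list are not inner, and neither is any successor of theirs. Examining them therefore affects neither (A) nor (B).

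Suppose that $u^k$ is reached. All the indices in $C^k\cup C_k$ were cancelled at inner solutions, so by (B) the Lemma applies. The iteration thus ends with a successor of $u^k$, and (A) is preserved. If $F\subseteq T$, this successor $J_k\cup F$ becomes the latest inner solution. If $F\cap T=\emptyset$, the successor is not inner, and cancelling $F$ cancels no index of $T$. In both cases (B) is preserved. ∎

**CONVERGENCE THEOREM 2.** *For any real $A$, $b$ and $c\ge0$, the additive algorithm stops after finitely many iterations, each of finite length. It reports an optimal solution if the problem is feasible, and reports infeasibility otherwise.*

*Proof.* Iteration $s$ makes at most $s+1$ examinations. A solution has at most $n$ successors, since each of them cancels a new index there. By (5), a chain of successors starting at $u^0$ has at most $n$ links. So only finitely many solutions are generated, and the algorithm stops, say in iteration $s$.

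Then $u^0$ is abandoned. Since $J_0=\emptyset$, Theorem 1 shows that no feasible solution costs less than $z^{*(s)}$. If $z^{*(s)}=\infty$, the problem is infeasible. Otherwise the reported solution is optimal. ∎

## SOME REMARKS ON THE SCOPE OF THE PROOF

The following supplements cover the related assertions of [1]. None of them was used above.

**REMARK I.** No set is generated twice, so there are at most $2^n$ iterations. The argument is essentially Balas'. Trace two generated solutions back to their last common ancestor $u^p$. If one of them is $u^p$, the other is strictly larger. Otherwise their lines leave $u^p$ by disjoint blocks $F$ and $F'$, with $F$ taken first, say. By (5), $F\subseteq C^q$ for every $u^q$ after $u^p$ on the second line. Hence one of the two solutions contains $F$, and the other is disjoint from it.

**REMARK II.** Balas also proposes to treat a row as an equality row in 2c when (4) holds but would fail after the removal of its negative term of least absolute value. Both theorems remain true for this version. Indeed, if some $j\in R_k-S$ has $a_{ij}<0$, then (6) shows that (4) survives the removal of that term, and hence of the least one. So $F\subseteq S$ in case 2c, as before.

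**REMARK III.** A further version in [1] retains ties in cost. It has $\le$ in the cost conditions of (2) and (3), and $>$ in those of Step 1 and 2c. This version generates every optimal $T$ that has no optimal proper subset. Suppose that such a $T$ were never generated. Then all inner solutions would be infeasible, and $z(T)\le z^{*(s)}$ would hold throughout. The Lemma and the induction would apply with weak cost inequalities, so the algorithm could not stop, contrary to the finiteness argument.

In particular, this version finds all optimal solutions when every $c_j$ is positive. With zero costs it may miss some: when minimizing $0\cdot x_1$ subject to $x_1\le1$, it stops at $u^0$.

## NUMERICAL EXAMPLE

Minimize $x_1+3x_2+x_3+x_4$ subject to

$$-3x_1-2x_2-x_3-x_4\le-5,\qquad x_j\in\{0,1\}.$$

Tableau I shows the run under Balas' choice rule. Inner solutions refer to $T=\{1,3,4\}$, of cost 3.

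TABLEAU I

| $s$ | $J_s$ | $z^{*(s)}$ | Latest inner solution | Step 2 |
|---|---|---|---|---|
| 0 | $\emptyset$ | $\infty$ | $u^0$ | Case 2b at $u^0$; the block $\{1\}$ lies in $T$ |
| 1 | $\{1\}$ | $\infty$ | $u^1$ | Case 2b at $u^1$; the block $\{2\}$ avoids $T$ |
| 2 | $\{1,2\}$ | 4 | $u^1$ | $u^2$ is rejected; case 2c at $u^1$; the block $\{3,4\}$ lies in $T$ |
| 3 | $\{1,3,4\}$ | 3 | $u^3$ | $u^3$, $u^1$ and $u^0$ are rejected; stop |

No inner solution is abandoned until the ceiling has fallen to $z(T)$. At the end $u^0$ is abandoned, although it has feasible extensions of cost below $z^{*(0)}=\infty$. This is why Theorem 1 must refer to the ceiling at the time of abandonment.
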